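# Minimax-Optimal Causal Discovery in Semi-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-stationary time series, each component cycles through finitely many causal mechanisms with its own unknown period. For discrete data, Gao et al. (2023) gave an infinite-sample guarantee for recovering the causal graph, assuming faithfulness and that every change of mechanism changes the parent set. We remove both assumptions and determine how long a trajectory is needed. Consider $n$ series with lags at most $\tau$, periods at most $\omega$, in-degree at most $d$, conditional probabilities at least $\varepsilon$ and edge strengths at least $\gamma$. For bounded in-degree and alphabet size, the minimax length for exact recovery with error probability $\alpha$ is of order
$$\tau+\omega\,\varepsilon^{-d}\gamma^{-2}\log(n\tau\omega/\alpha).$$
It involves neither a mixing time nor the least common multiple of the periods. A non-parametric algorithm, TOUR$_\Omega$, attains this rate. With slowly varying inputs it is also strongly consistent for the graph and all periods, with no prior bound on lag, period or in-degree.

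## 1 Introduction

Causal discovery for time series asks which past variables directly influence each present variable. Methods such as PCMCI (Runge et al., 2019) assume that the answer does not change with time, which excludes seasonal and daily changes of mechanism. Gao et al. (2023) therefore introduced *semi-stationary* structural causal models (SCMs), in which the mechanism of the $j$th series repeats with period $\omega_j$. Their main result, Theorem 3.1, states that their algorithm PCMCI$_\Omega$ recovers the graph of a discrete model in the infinite-sample limit.

That theorem assumes faithfulness, hard mechanism changes and known bounds on lags and periods. Its proof excludes a null set of conditional probability tables. It gives no sample size, and it rests on the ergodic theorem for chains whose single step spans at least $\Omega=\mathrm{lcm}(\omega_1,\dots,\omega_n)$ time points. This number can be exponential in the largest period.

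There are two obstacles to an optimal finite-sample result. First, a direct comparison of two parent sets uses configurations on their union, which can have probability $\varepsilon^{2d}$. Second, a direct comparison of two periods $p$ and $q$ uses pairs of phases, which may recur only every $pq$ steps. We show that neither of these squared costs is necessary. Our contributions are:

- We give an algorithm that recovers the graph from one trajectory of length linear in the largest period and in $\varepsilon^{-d}$. It needs no faithfulness, hard changes, genericity or mixing bound (Theorem 3.1).
- We prove a lower bound for all estimators. It matches up to a constant for bounded in-degree and alphabet size. It also matches for growing in-degree when there are many series and the edges are weak (Theorem 3.2).
- We obtain almost sure recovery of the graph and periods without prior bounds, on a class strictly containing that of Gao et al. (Corollary 3.3). We also give a model satisfying their assumptions on which their period selection rule does not determine the graph (Section 4).

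### 1.1 Related Work

The closest work is Gao et al. (2023), from which we take the model and the idea of splitting time by residues modulo a guessed period. For linear systems, Doddi et al. (2019) recover the topology of a cyclostationary network by lifting it to a stationary one, and Reiter (2026) studies effect identification under periodic coefficients. Saggioro et al. (2020) and Zan et al. (2026) learn graphs in latent regimes that need not be periodic.

Finite-sample results exist for time-homogeneous discrete models. Bresler et al. (2008) search over small neighborhoods in Markov random fields. Duarte et al. (2019) treat spiking networks. Ost and Takahashi (2023) select lags in mixture transition models, and our edge strength is a version of their oscillation. We know of no earlier finite-sample guarantee for non-parametric semi-stationary models with unknown periods.

Several of our tools are classical. Selection by robust pairwise tests goes back to Le Cam (1973) and Birgé (1983). The sources in Definition 2.3 are those of Santha and Vazirani (1986). Lemma 3.5 adapts the Hölder argument of Finner (1992); see also the read-$k$ bounds of Gavinsky et al. (2015). The main new steps are the coupling in Lemma 3.4 and the weighted use of the theorem of Fine and Wilf (1965) in Lemma 3.6.

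## 2 TOUR$_\Omega$: Periodic Causal Structure from a Finite Trajectory

Section 2.1 defines the model and Section 2.2 lists the assumptions.

### 2.1 Preliminaries

Write $[b]=\{1,\dots,b\}$ and $a_+=\max(a,0)$. Logarithms are natural and $\|\cdot\|$ is the maximum norm. We observe slices $\mathbf X_t=(X^1_t,\dots,X^n_t)$ for $t\in[T]$. Series $j$ takes values in a known alphabet $\Sigma_j$ with $2\le|\Sigma_j|\le m$. Given a lag bound $\tau$, let $U=[n]\times[\tau]$. For $A\subseteq U$, write $X_{t-A}=(X^i_{t-s})_{(i,s)\in A}$.

**Definition 2.1 (Mechanism).** A mechanism for series $j$ is a pair $(A,f)$. Here $A\subseteq U$ is the parent set, and the table $f$ maps each configuration on $A$ to a probability vector on $\Sigma_j$. The *strength* of $u\in A$ is the maximum of $\|f(x)-f(x')\|$ over configurations $x,x'$ that differ only at $u$.

**Definition 2.2 (Semi-Stationary SCM).** Each series $j$ has a periodic sequence of mechanisms $(A^j_t,f^j_t)_{t\in\mathbb Z}$ with least period $\omega_j$. The first $\tau$ slices have an arbitrary law. For $t>\tau$, given all earlier slices, the variables $X^j_t$ are independent with laws $f^j_t(X_{t-A^j_t})$. The causal graph $\mathcal G$ is the family $(A_t^j)_{j,t}$, and $\omega_{\max}=\max_j\omega_j$.

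This is the discrete model of Gao et al. under their assumptions A1, A2, A4 and A5: sufficiency, the Markov condition, no contemporaneous effects and temporal priority. We identify a mechanism with its parent set and conditional law, since data cannot distinguish two noise representations of one law.

**Definition 2.3 ($\varepsilon$-Source).** An ordered family of finite-valued variables is an $\varepsilon$-source if, given any values of the earlier variables, each variable takes each of its values with probability at least $\varepsilon$.

We order the variables $X^i_t$ by time and then by index. This induces an order on $U$.

**Definition 2.4 (Spread Weighting).** Let $J$ be a finite set of times, and let $V_t\subseteq U$ for $t\in J$. Weights $\lambda_t\in[0,1]$ are *spread* for $(V_t)$ if every variable $X^i_s$ has load
$$\sum_{t:\ (i,t-s)\in V_t}\lambda_t\le 2d.$$
Their *mass* is $|\lambda|=\sum_t\lambda_t$.

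If $V_t$ is one fixed set of size at most $2d$ on the support of $\lambda$, then $\lambda$ is spread.

### 2.2 Assumptions for TOUR$_\Omega$

Fix an integer $1\le d\le n\tau$ and numbers $0<\varepsilon\le1/2$ and $0<\gamma\le1$.

**B1. Sparsity.** Every parent set has at most $d$ elements.

**B2. Positivity.** Every entry of every table is at least $\varepsilon$.

**B3. Edge Strength.** Every parent has strength at least $\gamma$.

**B4. Period Separation.** For every $j$ and $1\le q<\omega_j$, there is a $t$ such that either $A^j_t\ne A^j_{t+q}$, or these sets agree and $\|f^j_t(x)-f^j_{t+q}(x)\|\ge\gamma$ for some $x$.

Graph recovery uses only B1–B3. Assumption B4 is needed only to recover the periods, and it allows mechanisms to change while their parents stay fixed.

Every model covered by Gao et al. satisfies B1–B4 for some $d,\varepsilon,\gamma$. There are finitely many mechanisms, so their standing assumption $p(V)\neq0$ gives B2, and faithfulness (their A3) gives B3. Hard mechanism change (their A6) gives the first alternative in B4. The converse fails: a noisy parity of two independent fair bits satisfies B3 and is unfaithful.

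## 3 TOUR$_\Omega$ Algorithm

Given a period bound $\omega_{\rm ub}$ and an error level $\alpha\in(0,1)$, let $N_d=\sum_{i\le d}\binom{n\tau}{i}$ and set
$$\ell=3+5\log d,\qquad \eta=\frac{\gamma}{16\ell},$$
$$L=\log\frac{9n\omega_{\rm ub}N_d}{\alpha},\qquad L_0=\log\frac{9n\omega_{\rm ub}m^{d+1}}{\alpha},\qquad \nu=\Big\lceil\frac{L_0}{2\eta^2}\Big\rceil .$$
With $T'=\lfloor T/3\rfloor$, define three blocks $I_h=\{(h-1)T'+2\tau+1,\dots,hT'\}$ for $h=1,2,3$.

The algorithm uses one test. Let $M,M'$ be two sequences of mechanisms for series $j$ on a set of times $J$. Evaluating their tables at the observed parents gives forecasts $P_t$ and $Q_t$, respectively, for $X^j_t$. Let $y_t$ be the first maximizer of $|P_t(y)-Q_t(y)|$, and let $\sigma_t$ be the sign of $P_t(y_t)-Q_t(y_t)$. Put $w_t=(\|P_t-Q_t\|-2\eta)_+$. We say that $M$ **refutes** $M'$ on $J$ if
$$R:=\sum_{t\in J}w_t\Big[\sigma_t\big(\mathbb 1\{X^j_t=y_t\}-Q_t(y_t)\big)-\eta-\frac{w_t}{2}\Big]\ge L .$$
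A single mechanism is treated as a constant sequence.

**Algorithm 1: TOUR$_\Omega$**

*Input:* $\mathbf X_1,\dots,\mathbf X_T$ and $\tau,\omega_{\rm ub},d,\gamma,\alpha$. For each $j\in[n]$:

1. **Fit.** For each $q\in[\omega_{\rm ub}]$, residue $k$ modulo $q$, and $B\subseteq U$ with $|B|\le d$, form a table $g$ on $B$. Its row $g(x)$ is the empirical law of $X^j_t$ over the first $\nu$ times $t\in I_1$ with $t\equiv k \pmod q$ and $X_{t-B}=x$. If there are fewer such times, the row is uniform. Call $(B,g)$ *admissible* if every element of $B$ has strength at least $\gamma/2$ in $g$.
2. **Select parents.** For each $(q,k)$, start with the mechanism with $B=\emptyset$ as the holder. Scan the other admissible mechanisms once. A challenger replaces the holder if it refutes the holder on $\{t\in I_2:t\equiv k\pmod q\}$. The final holders form a $q$-periodic sequence of mechanisms $M^q$.
3. **Select the period.** Let $\hat\omega_j$ be the least $q$ such that no $M^{q'}$, $q'\in[\omega_{\rm ub}]$, refutes $M^q$ on $I_3$. If there is none, put $\hat\omega_j=1$.

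*Output:* the periods $\hat\omega_j$ and the graph $\hat{\mathcal G}$ formed by the parent sets of the selected sequences.

**Overview of Algorithm 1.** Step 1 has to be accurate only for the true period and parent sets. Step 2 is a knockout tournament that leaves one candidate for each guessed period. Step 3 therefore compares just $\omega_{\rm ub}$ sequences on fresh data, although exponentially many periodic graphs are possible. The algorithm does not need to know $\varepsilon$.

### 3.1 Theoretical Guarantees

We state the main results first, followed by the four lemmas behind the upper bound. Complete proofs are in Appendices A and B. Put
$$\Lambda=d\log\frac{en\tau}{d}+\log\frac{\omega_{\rm ub}}{\alpha},\qquad H=d\log m+\log\frac{n\omega_{\rm ub}}{\alpha}.$$

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Suppose that B1–B3 hold, that $\omega_{\max}\le\omega_{\rm ub}$, and that
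$$T\ \ge\ C\tau+C\,\omega_{\max}\,\varepsilon^{-d}\,(\gamma^{-2}+d)\,\big(\Lambda+H\log^2(2d)\big).\tag{1}$$
Then with probability at least $1-\alpha$ we have $\hat{\mathcal G}=\mathcal G$ and, if B4 also holds, $\hat\omega_j=\omega_j$ for all $j$.

The bound is linear in the true $\omega_{\max}$ and only logarithmic in the supplied $\omega_{\rm ub}$.

**Theorem 3.2.** Let all alphabets have size $m$. Suppose that $n\ge2$, $n\tau\ge4d$, $(m-2)\varepsilon\le\frac12$, $0<\gamma\le\frac{1-m\varepsilon}{2}$ and $\alpha\le\frac14$. If an estimator recovers $\mathcal G$ with probability at least $1-\alpha$ in every model satisfying B1–B4 with $\omega_{\max}\le\omega_{\rm ub}$, then
$$T\ \ge\ \tau+\tfrac1{256}\,\omega_{\rm ub}\,\varepsilon^{-d}\gamma^{-2}\Lambda .$$

On this class the two bounds differ by a factor
$$O\big((1+d\gamma^2)(1+H\log^2(2d)/\Lambda)\big).\tag{2}$$
Since $H\le d\log m+\Lambda$ and $\Lambda\ge1$, this factor is constant for bounded $d$ and $m$. For arbitrary $d$ and $m$, it is an absolute constant when $\gamma\le d^{-1/2}$ and $n\ge\max\{d^2,\ \omega_{\rm ub}/\alpha,\ m^{\log^2(2d)}\}$. In that range, $\Lambda\ge\frac d2\log n$ and $H\log^2(2d)=O(d\log n)$.

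**Corollary 3.3.** Consider any semi-stationary SCM with positive tables in which every parent has nonzero strength. Run Algorithm 1 with
$$\tau=\omega_{\rm ub}=\lceil\log T\rceil,\qquad d=\lceil\log\log T\rceil,\qquad \gamma=1/\log T,\qquad \alpha=T^{-2}.$$
Almost surely, for all large $T$, we have $\hat{\mathcal G}=\mathcal G$ and $\hat\omega_j=\omega_j$ for every $j$.

For mechanisms $(A,f),(B,g)$ and a configuration $z$ on $A\cup B$, put
$$D(z)=\|f(z_A)-g(z_B)\|,\qquad \varphi(z)=\min\{(D(z)-2\eta)_+,\ \gamma\}.$$
Let $c_0=112^{-2}$. The two mechanisms **conflict** if $\mathbb E\varphi(Z)^2\ge c_0\varepsilon^d\gamma^2$ for every $\varepsilon$-source $Z$ on $A\cup B$. The first lemma obtains this exponent $d$ even though $A\cup B$ may have $2d$ elements.

**Lemma 3.4.** Let $|A|,|B|\le d$. The mechanisms $(A,f)$ and $(B,g)$ conflict in each of the following cases:

(a) $A\ne B$, and all parents in both mechanisms have strength at least $\gamma/2$;

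(b) $A=B$, and $\|f(x)-g(x)\|\ge\gamma/4$ for some $x$.

*Proof sketch.* For (a), we join two configurations that witness an edge by a random path of length $O(\log 2d)$. Its steps alternately preserve the $A$-part and the $B$-part. Each configuration on the path is produced by forcing at most $d$ coordinates, so its law has density at most $\varepsilon^{-d}$ with respect to the source.

The second lemma takes the place of ergodicity.

**Lemma 3.5.** Assume B2. Condition on the slices up to a time $s_0\ge\tau$, and let $J$ be a finite set of times larger than $s_0+\tau$. For $t\in J$, fix $V_t\subseteq U$ and a $[0,1]$-valued function $\psi_t$ whose mean is at least $\mu$ under every $\varepsilon$-source on $V_t$. For every spread weighting $\lambda$,
$$\mathbb P\Big(\sum_{t\in J}\psi_t(X_{t-V_t})\le\frac{\mu|\lambda|}{4}\Big)\le\exp\Big(-\frac{\mu|\lambda|}{8d}\Big).$$

The third shows that two different periodic graphs disagree often, at times that do not depend heavily on any one variable.

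**Lemma 3.6.** Let $(A_t)$ and $(B_t)$ be distinct sequences of subsets of $U$ of size at most $d$, with periods $p$ and $q\le p$ respectively. Let $K\ge1$ be an integer and $I$ an interval of at least $2pK$ times. Then there is a weighting of mass at least $K/2$ that is spread for $(A_t\cup B_t)$ and supported on $\{t\in I:A_t\ne B_t\}$.

The last lemma controls the test. A sequence of mechanisms is **accurate** on $J$ if, at each $t\in J$, it has the true parent set and every row of its table is within $\eta$ of the true row.

**Lemma 3.7.** In the setting of Lemma 3.5, let $M,M'$ be determined by the slices up to $s_0$.

(a) If $M'$ is accurate on $J$, then $M$ refutes $M'$ with probability at most $e^{-L}$.

(b) Suppose that $M$ is accurate on $J$. Suppose also that the times at which $M_t$ and $M'_t$ conflict carry a weighting that is spread for the unions of their parent sets and has mass at least $32c_0^{-1}\varepsilon^{-d}(\gamma^{-2}+d)L$. Then $M$ refutes $M'$ with probability at least $1-2e^{-L}$.

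## 4 Case Studies

We compare the guarantees on two analytical examples.

**Many periods.** Let $\omega_j=j$ for $j\in[n]$, let $\omega_{\rm ub}=n$, and keep the other parameters fixed. Then $\Omega=e^{(1+o(1))n}$ by the prime number theorem, while $T=O(n\log n)$ suffices in (1). The graph is recovered long before the joint mechanism repeats once.

**Nested parent sets.** Let $(c_t)$ be a binary de Bruijn sequence of order $2\tau+1$, so that every binary word of that length occurs once per period. Let $X^1$ consist of independent fair bits. When $c_t=1$, the bit $X^2_t$ equals $X^1_{t-1}$ with probability $3/4$. When $c_t=0$, it is an independent fair bit. The graph is a disjoint union of edges, and all assumptions A1–A7 of Gao et al. hold.

Pooled over time, windows of $2\tau+1$ slices have the same limiting law as in the stationary model with copying probability $5/8$. The oracle PCMCI stage therefore returns the single candidate parent $X^1_{t-1}$ for $X^2_t$.

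PCMCI$_\Omega$ then chooses a period that minimizes the largest estimated parent set. For every guess, some residue class has $c_t=1$ with positive frequency and retains the edge. All guesses thus score 1, including the guess 1, which gives the wrong graph. So Lemma 3.4 of Gao et al. needs a further hypothesis or a different selection rule. Theorem 3.1 covers this model with $d=1$, $\varepsilon=1/4$ and $\gamma=1/2$.

## 5 Conclusions

For bounded in-degree and alphabet size, we have determined the trajectory length needed to recover a semi-stationary causal graph, up to a constant factor. Faithfulness, hard mechanism changes and mixing bounds are not required. For growing in-degree, the factor (2) remains outside the range described after Theorem 3.2. The running time is exponential in $d$, and we do not treat contemporaneous edges, hidden confounders or continuous data.

## References

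- L. Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 65.
- G. Bresler, E. Mossel, A. Sly (2008). Reconstruction of Markov random fields from samples: some observations and algorithms. *APPROX-RANDOM*.
- H. Doddi, S. Talukdar, D. Deka, M. Salapaka (2019). Exact topology learning in a network of cyclostationary processes. arXiv:1903.09210.
- A. Duarte, A. Galves, E. Löcherbach, G. Ost (2019). Estimating the interaction graph of stochastic neural dynamics. *Bernoulli* 25. arXiv:1604.00419.
- N. J. Fine, H. S. Wilf (1965). Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16.
- H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- S. Gao, R. Addanki, T. Yu, R. A. Rossi, M. Kocaoglu (2023). Causal discovery in semi-stationary time series. *NeurIPS*. arXiv:2407.07291.
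- D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan (2015). A tail bound for read-$k$ families of functions. *Random Structures & Algorithms* 47.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- G. Ost, D. Y. Takahashi (2023). Sparse Markov models for high-dimensional inference. arXiv:2202.08007.
- N.-D. Reiter (2026). $P$-stationary structural equation modeling: causal effect identification under temporally incomplete observations. arXiv:2611.02252.
- J. Runge, P. Nowack, M. Kretschmer, S. Flaxman, D. Sejdinovic (2019). Detecting and quantifying causal associations in large nonlinear time series datasets. *Science Advances* 5.
- E. Saggioro, J. de Wiljes, M. Kretschmer, J. Runge (2020). Reconstructing regime-dependent causal relationships from observational time series. arXiv:2007.00267.
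- M. Santha, U. V. Vazirani (1986). Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.* 33.
- L. Zan, C. K. Assaad, E. Devijver, E. Gaussier (2026). Beyond stationarity in time series: discovering causal structures and latent regimes via Markov blankets. arXiv:2609.05150.

# Appendix

## A Proofs of the Lemmas

### A.1 Proof of Lemma 3.4

For (b), we have $\mathbb P(Z=x)\ge\varepsilon^d$. Since $\eta\le\gamma/48$, we also have $\varphi(x)\ge\gamma/4-\gamma/24\ge\gamma/5$. This proves (b).

For (a), by symmetry assume $A\not\subseteq B$. An element of $A\setminus B$ gives configurations $x,x'$ on $A$ that agree on $O=A\cap B$ and satisfy $\|f(x)-f(x')\|\ge\gamma/2$. Let $P$ be the law of the source.

**Reduction to disjoint sets.** On configurations with $z_O=x_O$, define
$$P'(z)=\prod_{u\notin O}P(z_u\mid z_{<u}).$$
This is the law of an $\varepsilon$-source on the coordinates outside $O$, and $P(z)\ge\varepsilon^{|O|}P'(z)$. Fix the coordinates in $O$ at $x_O$, delete them from $A$ and $B$, and rename $P'$ as $P$. Now $A$ and $B$ are disjoint, $A$ is nonempty, and both have size at most $r=d-|O|$. It suffices to prove $\mathbb E_P\varphi^2\ge c_0\varepsilon^r\gamma^2$.

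**The path.** Draw $W\sim P$. Let $S_k=A$ for even $k$ and $S_k=B$ for odd $k$. Before step $k$ we hold a configuration $x^k$ on $S_k$ that agrees with $W$ on the first $i_k$ coordinates of $S_k$. The integers $i_k$ are deterministic. We start from $x^0=x$ and $i_0=0$.

If $i_k=|S_k|$, put $Z^k=W$ and $k^*=k$, and stop. Otherwise let $u_k$ be coordinate number $i_k+1$ of $S_k$. Build a configuration $Z^k$ on $A\cup B$, in increasing order of coordinates, by these rules:

1. Before $u_k$, copy $W$.
2. On $S_k$, from $u_k$ onwards, copy $x^k$.
3. On the first $\lfloor i_k/2\rfloor$ coordinates of $S_{k+1}$ after $u_k$, copy $W$. If there are fewer such coordinates, do this on all of them.
4. At each remaining coordinate $u$, draw from $P(\,\cdot\mid Z^k_{<u})$ with fresh randomness.

The restriction of $Z^k$ to $S_k$ is $x^k$. Let $x^{k+1}$ be its restriction to $S_{k+1}$. Rules 1 and 3 cover an initial segment of $S_{k+1}$, and we let $i_{k+1}$ be its length.

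**Length of the path.** Suppose that none of the steps $k,k+1,k+2$ stops. All coordinates of $S_{k+1}$ before $u_k$ are counted in $i_{k+1}$, so $u_{k+1}$ comes after $u_k$. At step $k+1$, rule 1 therefore covers at least $i_k+1$ coordinates of $S_{k+2}=S_k$. Rule 3 is not cut short at that step, since otherwise step $k+2$ would stop. Hence
$$i_{k+2}\ge i_k+1+\lfloor i_{k+1}/2\rfloor\ge i_k+\tfrac12(i_{k+1}+1).$$
Since $1+\frac58\ge(\frac54)^2$, induction shows that every step $k$ that does not stop satisfies
$$i_k\ge\lfloor k/2\rfloor,\qquad d\ge i_k+1\ge(5/4)^{k-1}.\tag{3}$$
So the construction stops, and $k^*+1\le3+\log d/\log(5/4)\le\ell$.

**Law of each step.** Let $k<k^*$. Given $W$ and $x^k$, the probability that $Z^k=z$ is at most
$$\mathbb 1\{W_{<u_k}=z_{<u_k}\}\prod_{u\text{ under rule 4}}P(z_u\mid z_{<u}).$$
The expectation of this expression is the chain-rule product for $P(z)$ with the factors under rules 2 and 3 omitted. At most $r-i_k+\lfloor i_k/2\rfloor\le r-i_k/2$ factors are omitted, and each is at least $\varepsilon$. Since $\varepsilon\le1/2$,
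$$\mathbb P(Z^k=z)\le\varepsilon^{-r}\,2^{-i_k/2}P(z).$$
The last configuration $Z^{k^*}$ has law $P$. By Cauchy–Schwarz and (3),
$$\sum_{k=0}^{k^*}\mathbb E\varphi(Z^k)\le\Big(1+\sum_{k\ge0}2^{-\lfloor k/2\rfloor/4}\Big)\big(\varepsilon^{-r}\mathbb E_P\varphi^2\big)^{1/2}\le14\big(\varepsilon^{-r}\mathbb E_P\varphi^2\big)^{1/2}.\tag{4}$$

**Conclusion.** Let $h_k=f$ for even $k$ and $h_k=g$ for odd $k$. For $k<k^*$, we have $D(Z^k)=\|h_k(x^k)-h_{k+1}(x^{k+1})\|$. Also, $x^{k^*}$ is $W_A$ or $W_B$, and $D(Z^{k^*})=\|f(W_A)-g(W_B)\|$. The triangle inequality gives
$$\|f(x)-f(W_A)\|\le\sum_{k=0}^{k^*}D(Z^k).$$
Build a second path from $x'$ with the same $W$. The two paths contain at most $2\ell$ configurations, and their $D$-values sum to at least $\gamma/2$. Since $2\ell\cdot2\eta=\gamma/4$, their $\varphi$-values sum to at least $\gamma/4$.

Taking expectations and applying (4) to both paths gives $\gamma/4\le28(\varepsilon^{-r}\mathbb E_P\varphi^2)^{1/2}$. This is the required bound. ∎

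### A.2 Proof of Lemma 3.5

By B2, the variables after time $s_0$ form an $\varepsilon$-source under the conditional law. Every variable in every $X_{t-V_t}$ is among them.

Define $\Psi_t$ on configurations of initial segments of $V_t$ by backward induction. On complete configurations, put $\Psi_t=e^{-\psi_t}$. Otherwise put
$$\Psi_t(z)=\max_\pi\sum_y\pi(y)\Psi_t(zy),$$
where $\pi$ ranges over laws for the next coordinate with all entries at least $\varepsilon$. The maximizers define an $\varepsilon$-source on $V_t$, under which $\Psi_t(\emptyset)=\mathbb Ee^{-\psi_t}$. Since $e^{-a}\le1-a/2$ on $[0,1]$, we get $\Psi_t(\emptyset)\le e^{-\mu/2}$.

Now reveal the variables of the time series one at a time, and consider
$$\prod_{t\in J}\Psi_t(\text{revealed part of }X_{t-V_t})^{\lambda_t/(2d)}.$$
Revealing a variable changes only the factors that contain it. Their exponents sum to at most 1 because $\lambda$ is spread. For each such factor, the conditional mean of the new value of $\Psi_t$ is at most the old value. By Hölder's inequality, the product is a supermartingale. Therefore
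$$\mathbb E\exp\Big(-\frac1{2d}\sum_t\lambda_t\psi_t(X_{t-V_t})\Big)\le\exp\Big(-\frac{\mu|\lambda|}{4d}\Big).$$
Markov's inequality and $\lambda_t\le1$ finish the proof. ∎

### A.3 Proof of Lemma 3.6

The theorem of Fine and Wilf (1965) states that sequences with periods $p$ and $q$ that agree at $p+q-\gcd(p,q)$ consecutive integers are identical. So some $t_0$ among the first $2p$ times of $I$ has $A_{t_0}\ne B_{t_0}$.

For $0\le a,b<K$, put $t(a,b)=t_0+ap+bq$. This time lies in $I$, and the two sets at this time are
$$A(b):=A_{t_0+bq},\qquad B(a):=B_{t_0+ap}.$$

*Case 1: some set $S$ equals $B(a)$ for more than $K/2$ values of $a$.* If $A(b)\ne S$ for some $b$, fix this $b$ and give weight 1 to the times $t(a,b)$ with $B(a)=S$. Otherwise $A(b)=A(0)\ne B(0)$ for all $b$, and we give weight 1 to the $K$ times $t(0,b)$. In both situations the mass is at least $K/2$. The pair $(A_t,B_t)$ is constant on the support, so the weighting is spread.

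*Case 2: there is no such set.* For each $b$, at least $K/2$ values of $a$ have $B(a)\ne A(b)$. Give each such pair $(a,b)$ weight $1/K$. Let $\lambda_t$ be the total weight of the pairs with $t(a,b)=t$. The mass is at least $K/2$. Each $b$ contributes at most one pair to a given $t$, so $\lambda_t\le1$.

Fix a variable $X^i_s$. For each $b$, at most $d$ values of $a$ satisfy $(i,t(a,b)-s)\in A(b)$. Its load through the sets $A_t$ is thus at most $d$. Exchanging the roles of $a$ and $b$ gives the same bound for the sets $B_t$. Hence $\lambda$ is spread. ∎

### A.4 Proof of Lemma 3.7

Hoeffding's lemma (1963) states that a centered variable $\xi$ with range of length at most 1 satisfies $\mathbb Ee^{\beta\xi}\le e^{\beta^2/8}$ for all real $\beta$. Suppose that $\xi_t$ has these properties conditionally on the slices before $t$, and that $v_t$ is determined by those slices. Iterating the lemma gives
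$$\mathbb E\exp\sum_t\big(\beta v_t\xi_t-\beta^2v_t^2/8\big)\le1.\tag{5}$$
Let $\pi_t$ be the true conditional law of $X^j_t$. We apply (5) with $v_t=w_t$ and $\xi_t=\sigma_t(\mathbb 1\{X^j_t=y_t\}-\pi_t(y_t))$.

(a) Since $\|Q_t-\pi_t\|\le\eta$, we have $R\le\sum_t(w_t\xi_t-w_t^2/2)$. Taking $\beta=4$ gives $\mathbb P(R\ge L)\le e^{-4L}$.

(b) Since $\|P_t-\pi_t\|\le\eta$, whenever $w_t>0$ we have
$$\sigma_t\big(\pi_t(y_t)-Q_t(y_t)\big)\ge\|P_t-Q_t\|-\eta=w_t+\eta .$$
It follows that
$$R\ge\sum_t\big(w_t\xi_t+w_t^2/4\big)+\frac14\sum_tw_t^2 .$$
Taking $\beta=-2$ shows that the first sum exceeds $-L$, except with probability $e^{-2L}$.

For the second sum, apply Lemma 3.5 on the conflict times. Take $\psi_t=\varphi^2/\gamma^2$ for the pair $M_t,M'_t$, and $\mu=c_0\varepsilon^d$. Then $\sum_tw_t^2\ge\gamma^2\mu|\lambda|/4\ge8L$, except with probability $\exp(-\mu|\lambda|/(8d))\le e^{-L}$. Outside these two events, $R\ge L$. ∎

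## B Proofs of the Theorems

### B.1 Proof of Theorem 3.1

Fix $j$, drop it from the notation, and put $p=\omega_j$. Let $K=\lfloor|I_1|/(2p)\rfloor$. Each block has at least $2pK$ times, and so contains at least $K$ times in each residue class modulo $p$.

Both $n$ and $N_d$ are at most $(en\tau/d)^d$, so $L=O(\Lambda)$. Also $L_0=O(H)$ and $\ell\le5\log(2d)$. For a large enough absolute constant $C$, condition (1) therefore gives
$$\varepsilon^dK\ge\max\big\{4\nu,\ 8dL_0,\ 64c_0^{-1}(\gamma^{-2}+d)L\big\}.\tag{6}$$
In particular, mass $K/2$ suffices in Lemma 3.7(b).

When treating block $I_h$, we condition on the slices up to $s_0=(h-1)T'+\tau$. These determine everything computed from the earlier blocks. We show that each step fails with probability at most $\alpha/(3n)$, given that the earlier steps succeeded.

**Step 1: the tables fitted for $q=p$ and the true parent sets are accurate.** Fix a residue $k$ modulo $p$ and a configuration $x$ on $A_k$. Apply Lemma 3.5 to the indicator of $x$, with $\mu=\varepsilon^d$ and weight 1 on $K$ times of this residue class in $I_1$. By (6), $x$ occurs at least $\nu$ times, except with probability $e^{-L_0}$.

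Let $v_t$ indicate that $t$ is one of the first $\nu$ times in $I_1$ with $t\equiv k\pmod p$ and $X_{t-A_k}=x$. This is determined before time $t$, and $\sum_tv_t^2\le\nu$. For a symbol $y$, apply (5) with $\xi_t=\mathbb 1\{X^j_t=y\}-\pi_t(y)$ and $\beta=\pm4\eta$. This gives
$$\mathbb P\Big(\Big|\sum_tv_t\xi_t\Big|\ge\eta\nu\Big)\le2e^{-2\eta^2\nu}\le2e^{-L_0}.$$
Outside these events, the fitted row is within $\eta$ of $f_k(x)$. A union bound over $k,x,y$ gives failure probability at most $pm^d(1+2m)e^{-L_0}\le\alpha/(3n)$.

On success, the fitted true mechanisms are admissible, because their strengths are at least $\gamma-2\eta\ge\gamma/2$.

**Step 2: the sequence $M^p$ is accurate.** Fix $k$. By Lemma 3.4(a), the fitted true mechanism conflicts with every other admissible mechanism for $(p,k)$. For each such pair, weight 1 on $K$ times of the residue class in $I_2$ is a spread weighting.

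By Lemma 3.7, except with probability $3N_de^{-L}$, the fitted true mechanism refutes every other admissible mechanism and is refuted by none. It then becomes the holder when the scan reaches it, and remains the holder. Summing over $k$ gives failure probability at most $\alpha/(3n)$.

**Step 3: the selected sequence is correct.** By Lemma 3.7(a), no candidate refutes $M^p$, except with probability $\omega_{\rm ub}e^{-L}$. Outside this event, $\hat\omega_j\le p$. Now fix $q<p$.

Suppose that the parent sets of $M^q$ are not the true ones. Lemma 3.6 gives a spread weighting of mass at least $K/2$ on times in $I_3$ at which the parent sets of $M^p$ and $M^q$ differ. All mechanisms in both sequences are admissible, so these are conflict times by Lemma 3.4(a). Thus $M^p$ refutes $M^q$, except with probability $2e^{-L}$.

Suppose instead that $M^q$ has the true parent sets and that B4 holds. Then $A_t=A_{t+q}$ for all $t$, so $\|f_k(x)-f_{k+q}(x)\|\ge\gamma$ for some $k$ and $x$. Take the $K$ times $t\equiv k\pmod p$ among the first $pK$ times of $I_3$. For each of them, $t+q\in I_3$, and $M^q$ uses the same table at $t$ and $t+q$.

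At one of these two times, the row of that table at $x$ is at distance at least $\gamma/2$ from the true row. It is then at distance at least $\gamma/4$ from the row of $M^p$, which is a conflict by Lemma 3.4(b). So at least $K/2$ of the times $t$, or at least $K/2$ of the times $t+q$, are conflict times. The parent set is constant on them, so unit weights are spread. Again $M^p$ refutes $M^q$, except with probability $2e^{-L}$.

The total failure probability in Step 3 is at most $3\omega_{\rm ub}e^{-L}\le\alpha/(3n)$. On success, $M^{\hat\omega_j}$ has the true parent sets at all times, and under B4 we have $\hat\omega_j=p$. Summing over the three steps and the $n$ series proves the theorem. ∎

### B.2 Proof of Theorem 3.2

Write $\omega=\omega_{\rm ub}$ and identify each alphabet with $[m]$. Let $b=(1-(m-2)\varepsilon)/2\ge1/4$, and put
$$\pi_0=(b,b,\varepsilon,\dots,\varepsilon),\qquad \pi_1=(b+\gamma,b-\gamma,\varepsilon,\dots,\varepsilon).$$
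All entries are at least $\varepsilon$. The $\chi^2$ bound gives $\mathrm{KL}(\pi_1\|\pi_0)\le2\gamma^2/b\le8\gamma^2$.

In the model $\mathbb P_0$, all variables are independent. Series 1 has law $\pi_0$. Each other series takes the value 1 with probability $\varepsilon$ and is otherwise uniform on the remaining symbols.

For a residue $k$ modulo $\omega$ and a $d$-element set $A\subseteq\{2,\dots,n\}\times[\tau]$, define $\mathbb P_{k,A}$ by one change. At times $t>\tau$ with $t\equiv k\pmod\omega$, the variable $X^1_t$ has law $\pi_1$ if $X_{t-A}=(1,\dots,1)$, and law $\pi_0$ otherwise.

All these models satisfy B1–B4, and their graphs are distinct. There are $N=\omega\binom{(n-1)\tau}{d}$ alternatives. By the chain rule,
$$\mathrm{KL}(\mathbb P_{k,A}\|\mathbb P_0)\le8\gamma^2\varepsilon^d\,\big\lceil(T-\tau)_+/\omega\big\rceil .$$

Let $E_{k,A}$ be the event that the estimator returns the graph of $\mathbb P_{k,A}$. These events are disjoint, and each is an error under $\mathbb P_0$. So one of them has $\mathbb P_0(E_{k,A})\le\alpha/N$, while $\mathbb P_{k,A}(E_{k,A})\ge3/4$. By data processing and $N/\alpha\ge4$,
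$$\mathrm{KL}(\mathbb P_{k,A}\|\mathbb P_0)\ge\tfrac34\log(N/\alpha)-\log2\ge\tfrac14\log(N/\alpha).$$
Combining the two bounds gives
$$\big\lceil(T-\tau)_+/\omega\big\rceil\ge\frac{\log(N/\alpha)}{32\,\varepsilon^d\gamma^2}.$$
The right side is at least 2, because $\varepsilon^d\gamma^2\le\varepsilon(\frac12-\varepsilon)^2\le\frac1{54}$. Removing the ceiling therefore loses at most a factor of 2, and
$$T\ge\tau+\frac{\omega\log(N/\alpha)}{64\,\varepsilon^d\gamma^2}.$$
Finally, $n\ge2$ and $n\tau\ge4d$ give
$$\log\binom{(n-1)\tau}{d}\ge d\log\frac{n\tau}{2d}\ge\frac d4\log\frac{en\tau}{d}.$$
Hence $\log(N/\alpha)\ge\Lambda/4$, which completes the proof. ∎

### B.3 Proof of Corollary 3.3

The model has finitely many mechanisms, so B2 holds for a fixed $\varepsilon>0$. For all large $T$, the chosen lag and period bounds are valid, and B1 and B3 hold with the chosen $d$ and $\gamma$. So does B4: since $\omega_j$ is the least period, each of the finitely many shifts $q<\omega_j$ changes some mechanism.

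We have $\varepsilon^{-d}\le\varepsilon^{-1}(\log T)^{\log(1/\varepsilon)}$, so the right side of (1) is bounded by a fixed power of $\log T$ for large $T$. Theorem 3.1 then bounds the error probability by $T^{-2}$ for all large $T$. The Borel–Cantelli lemma completes the proof. ∎

## C Computational Complexity

For each series, guessed period and residue, Step 1 fits $N_d$ tables with at most $m^d$ rows each. Step 2 runs fewer than $N_d$ tests for each such triple. Step 3 runs $\omega_{\rm ub}^2$ tests per series. Each test makes one pass over its set of times. The total number of arithmetic operations is $(emn\tau/d)^d\,\mathrm{poly}(n,T,\omega_{\rm ub},d,m)$, which is polynomial for fixed $d$.
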